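\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}^*}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\bm{A}} \newcommand{\C}{\bm{C}} \newcommand{\E}{\bm{E}}
\newcommand{\Q}{\bm{Q}} \newcommand{\R}{\bm{R}} \newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}} \newcommand{\X}{\bm{X}} \newcommand{\Y}{\bm{Y}}
\newcommand{\va}{\bm{a}} \newcommand{\vb}{\bm{b}} \newcommand{\vv}{\bm{v}}
\newcommand{\p}{\bm{p}} \newcommand{\w}{\bm{w}} \newcommand{\z}{\bm{z}}

\title{Short Proofs for Meta-Learning with Low-Rank Adaptations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
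\maketitle

\begin{abstract}
A model can be prepared for low-rank fine-tuning by training shared weights together with one low-rank adapter per task. Block, Srinivasan, Collins, Mokhtari and Shakkottai proved two main guarantees for this scheme on linear models: three tasks determine the shared weights exactly, and with two tasks every second-order stationary point is a global minimum. We give short, self-contained proofs of both at full strength. For the first, we confine the error in the shared weights to three subspaces with trivial intersection. For the second, whose original proof is much longer, we take a nonzero solution of one underdetermined linear system and complete a square. This argument has no auxiliary lemmas and no cases. It also shows that the two-task theorem needs no assumption on the dimension or on the diversity of the tasks.
\end{abstract}

\section{Introduction}

\textit{Low-Rank Adaptation} (LoRA) \cite{lora} fits a foundation model to a new task by adding low-rank matrices to its frozen weights. This can only succeed if the frozen weights are within low rank of a good solution. When several related tasks are available beforehand, one can try to \textit{retrain} the model so that this is the case.

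Block et al.\ \cite{block} analyze a \textit{meta-learning} objective designed for this purpose, called LoRA-ML. In their model, each of $T$ regression tasks differs from a common matrix $\A^*\in\RR^{d\times d}$ by a symmetric adapter of rank $k$. They show that a global minimizer of LoRA-ML recovers $\A^*$ up to rank $2k$, that it recovers $\A^*$ exactly if $T\ge3$, and that for $T=2$ every second-order stationary point (SOSP) is a global minimizer. The first statement is immediate. The other two are the main theorems of their paper, and the last has by far the longest proof.

\textbf{Contributions.} We prove all three statements directly from the definition of the loss.
\begin{itemize}
\item For the two-task landscape theorem (Theorem~\ref{th:sosp}), we expand the loss along a line and choose its direction by solving $d+k$ homogeneous linear equations in $d+k+1$ unknowns. One identity then shows that the curvature is negative at any non-optimal critical point. The only spectral fact we use is that a nonzero real symmetric matrix has a nonzero real eigenvalue. The hypotheses of task diversity and $d\ge2k$ drop out.

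\item For the exact recovery theorem (Theorem~\ref{th:three}), we give a one-paragraph argument about the column space of the error $\hat\A-\A^*$. It does not use positive semi-definiteness, so it also covers asymmetric adapters (Remark~\ref{rm:asym}).
\end{itemize}
The complete proofs are in Appendix~\ref{app:proofs}, and they invoke none of the works cited.

\subsection{Related Work}

The only earlier proofs of these theorems that we know of are those in \cite{block}. For two tasks, \cite[Appendix B.5]{block} computes the Hessian in Kronecker blocks and passes to a Schur complement. Five lemmas and two corollaries, supported by a cited result on symmetric matrix factorization, establish a common eigenbasis, the inertia of the target and the ranks of the learned factors. The proof then splits into two cases by a count of negative eigenvalues, and each case needs a perturbation argument when the curvature it finds is zero. We keep two things from that proof: the first-order conditions, and the idea of moving both factors along an eigenvector of the residual. Our quadratic form \eqref{eq:q} is their function $g$, up to signs and scaling. Our contribution is the choice of direction \eqref{eq:system} and the identity \eqref{eq:squares}, which replace the structural results and both cases. We also obtain \eqref{eq:q} without forming the Hessian.

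For three tasks, \cite[Appendix B.4]{block} derives subspace inclusions from positive semi-definiteness, counts dimensions, proves an intersection lemma, identifies the column space of each learned factor, and then identifies the adapters. We keep the idea of comparing $2k$-dimensional spaces for pairs of tasks and intersecting them, but we apply it directly to $\hat\A-\A^*$. Our count is an instance of the classical fact that column spaces add when ranks add \cite{ms}.

Rank-one perturbations built from the residual are a standard tool for the factorizations $\U\U^\top$ \cite{journee} and $\Q\V^\top$; see \cite[Theorem 1]{ha} and \cite[Appendix A.5]{josz} for short arguments of this kind. The two-task problem leads instead to a difference $\X\X^\top-\Y\Y^\top$, whose terms can cancel even when both factors have full rank. Helmke and Shayman \cite{hs} determine the critical points of the distance to a given matrix on the symmetric matrices of fixed rank, and Arjevani et al.\ \cite{arjevani} give Hessian signatures in the related setting of quadratic networks. To apply such results here, one would have to transfer second-order information through the parameterization at the points where cancellation occurs. Our proof stays in the space of factors and treats all points alike.

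\medskip
\noindent\textbf{Notation.} Matrices and vectors are set in bold. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\im$ for the column space, $\oplus$ for a direct sum of subspaces, and $[T]=\{1,\dots,T\}$. An SOSP is a point where the gradient is zero and the Hessian is positive semi-definite.

\section{Retraining and Fine-Tuning Scheme}

We use the linear model of \cite{block}. The true regressor of task $t$ is $\A^*+\R_t^*$, where $\A^*\in\RR^{d\times d}$ is arbitrary and
\[
\R_t^*=\U_t^*\U_t^{*\top},\qquad \U_t^*\in\RR^{d\times k}.
\]
Tasks $1,\dots,T$ are used for retraining, and task $T+1$ is the test task.

\medskip
\noindent\textbf{Retraining Phase.} The learner chooses shared weights $\A\in\RR^{d\times d}$ and factors $\U=(\U_1,\dots,\U_T)$ with $\U_t\in\RR^{d\times k}$. For isotropic inputs, the population LoRA-ML objective is, after a shift and a rescaling,
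\begin{equation}\label{eq:loss}
\Loss(\A,\U)=\frac12\sum_{t=1}^T\big\|\A^*+\R_t^*-\A-\U_t\U_t^\top\big\|_F^2 .
\end{equation}
It vanishes at the true parameters, so its global minimizers are exactly its zeros.

\medskip
\noindent\textbf{Fine-Tuning Phase.} The learner freezes the retrained weights $\hat\A$ and fits the test task with $\hat\A+\Q\V^\top$, where $\Q,\V\in\RR^{d\times r}$. An exact fit exists if and only if $\rank(\A^*+\R_{T+1}^*-\hat\A)\le r$.

\section{Main Results}

All the results below are deterministic. In \cite[Remark 3.1]{block} the tasks are assumed to be \textit{diverse}, meaning that any $d$ or fewer columns taken from the true factors are linearly independent. Gaussian factors satisfy this almost surely. We need the assumption only in Theorem~\ref{th:three}.

\subsection{Landscape of Global Minima of \texorpdfstring{\eqref{eq:loss}}{(1)}}

Write $\hat\R_t=\hat\U_t\hat\U_t^\top$ for the learned adapters and $\C=\hat\A-\A^*$ for the error in the shared weights. Then $\Loss(\hat\A,\hat\U)=0$ says precisely that
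\begin{equation}\label{eq:zero}
\C=\R_t^*-\hat\R_t\qquad\text{for every }t\in[T].
\end{equation}

\begin{theorem}[{\cite[Theorem 3.2]{block}}]\label{th:rank}
Every zero $(\hat\A,\hat\U)$ of $\Loss$ satisfies $\rank(\hat\A-\A^*)\le2k$.
\end{theorem}

Each pair of tasks confines the columns of $\C$ to the span of its two true factors. Three tasks give three such constraints, and together they force $\C=0$.

\begin{theorem}[{\cite[Theorem 3.3]{block}}]\label{th:three}
Let $T\ge3$ and $d\ge3k$, and let the tasks be diverse. Then every zero $(\hat\A,\hat\U)$ of $\Loss$ satisfies $\hat\A=\A^*$ and $\hat\U_t\hat\U_t^\top=\U_t^*\U_t^{*\top}$ for all $t\in[T]$.
\end{theorem}

The matrix left for fine-tuning is $\R_{T+1}^*-\C$. Hence adapter rank $3k$ always suffices, and rank $k$ suffices under Theorem~\ref{th:three}. These rank bounds are all that the $\mathcal{O}(kd/n)$ prediction bounds of \cite{block}, for $n$ test samples, require from retraining.

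\begin{remark}\label{rm:asym}
The proof of Theorem~\ref{th:three} also gives $\C=0$ when \eqref{eq:zero} holds with arbitrary matrices $\hat\R_t$ of rank at most $k$ and with $\R_t^*=\U_t^*\V_t^{*\top}$, $\V_t^*\in\RR^{d\times k}$. It suffices that $[\U_1^*,\U_2^*,\U_3^*]$ and $[\V_i^*,\V_j^*]$, $1\le i<j\le3$, have full column rank. The only change is that the right factor in \eqref{eq:pair} becomes $[\V_i^*,-\V_j^*]^\top$.
\end{remark}

\subsection{Second-Order Conditions for Minimizing \texorpdfstring{\eqref{eq:loss}}{(1)}}

The next result is \cite[Theorem 3.4]{block}, without its hypotheses of diversity and $d\ge2k$.

\begin{theorem}\label{th:sosp}
Let $T=2$, let $d,k\ge1$, and let $\U_1^*,\U_2^*\in\RR^{d\times k}$ be arbitrary. Then $(\hat\A,\hat\U)$ is an SOSP of $\Loss$ if and only if $\Loss(\hat\A,\hat\U)=0$.
\end{theorem}

The idea is as follows. At a non-optimal critical point, we perturb the two factors by $\z\va^\top$ and $\z\vb^\top$, where $\z$ is an eigenvector of the residual. For each $\va\in\RR^k$ we take the $\vb$ of least curvature, which is a linear condition. If the curvature were never negative, the $k$ coordinates of $\va$ and the direction $\z$ would give $k+1$ dimensions on which $\R_1^*-\R_2^*$ is positive definite. But this matrix is negative semi-definite on the kernel of $\U_1^{*\top}$, which is cut out by only $k$ equations.

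\begin{remark}
Since the true factors are arbitrary, we may pad them with zero columns. Theorem~\ref{th:sosp} therefore also holds when the learner uses any adapter rank $r\ge k$, so $k$ need not be known exactly.
\end{remark}

\section{Conclusion}

Both main guarantees for LoRA-ML come down to counting dimensions, and the short proofs need fewer hypotheses than the original ones. As in \cite{block}, the landscape theorem concerns exact stationary points of the population loss for two tasks. Our proof uses $T=2$ through the fact that the two residuals at a critical point are negatives of each other. The numerical evidence in \cite[Appendix F.2]{block} indicates that spurious local minima can occur for three tasks.

\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:rank}}

By \eqref{eq:zero}, $\C$ is the difference of two matrices of rank at most $k$. \qed

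\subsection{Proof of Theorem \ref{th:three}}

Let $\cS_t=\im\U_t^*$. By diversity and $d\ge3k$, the $3k$ columns of $\U_1^*,\U_2^*,\U_3^*$ are linearly independent. For distinct $i,j\in\{1,2,3\}$, equation \eqref{eq:zero} gives
\begin{equation}\label{eq:pair}
\hat\R_i-\hat\R_j=\R_i^*-\R_j^*=[\U_i^*,\U_j^*]\,[\U_i^*,-\U_j^*]^\top .
\end{equation}
The right factor maps onto $\RR^{2k}$, so this matrix has column space $\cS_i\oplus\cS_j$, of dimension $2k$. The space $\im\hat\R_i+\im\hat\R_j$ contains it and has dimension at most $2k$, so the two are equal. In particular,
\[
\im\C=\im(\R_i^*-\hat\R_i)\subseteq\cS_i\oplus\cS_j .
\]
This holds for all three pairs, so a vector in $\im\C$ has zero component in each summand of $\cS_1\oplus\cS_2\oplus\cS_3$. Hence $\C=0$, and \eqref{eq:zero} gives $\hat\R_t=\R_t^*$ for every $t\in[T]$. \qed

\subsection{Proof of Theorem \ref{th:sosp}}

A zero of $\Loss$ is a global minimizer and hence an SOSP. Conversely, let $(\hat\A,\hat\U)$ be an SOSP. Write $\X=\hat\U_1$ and $\Y=\hat\U_2$, and let $\E_t=\A^*+\R_t^*-\hat\A-\hat\R_t$ be the residuals.

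\medskip
\noindent\textbf{First-order conditions.}
Since $\nabla_{\A}\Loss=-(\E_1+\E_2)=0$, we may put $\E=\E_1=-\E_2$. Subtracting the two residuals gives
\begin{equation}\label{eq:diff}
\R_1^*-\R_2^*=\X\X^\top-\Y\Y^\top+2\E .
\end{equation}
Thus $\E$ is symmetric, and $\nabla_{\U_t}\Loss=-2\E_t\hat\U_t=0$ gives $\E\X=\E\Y=0$.

Suppose that $\E\neq0$. Exchanging the tasks negates $\E$, so we may assume that $\E\z=\lambda\z$ with $\lambda>0$ and $\|\z\|=1$. Since $\z\in\im\E$, we have $\X^\top\z=\Y^\top\z=0$.

\medskip
\noindent\textbf{Second-order condition.}
For $\va,\vb\in\RR^k$, put $\p=\X\va-\Y\vb$, which is orthogonal to $\z$. Along the line
\[
\A=\hat\A-s\big(\z(\Y\vb)^\top+(\Y\vb)\z^\top\big),\qquad
\U_1=\X+s\,\z\va^\top,\qquad
\U_2=\Y+s\,\z\vb^\top,
\]
the two residuals are
\[
\E-s(\z\p^\top+\p\z^\top)-s^2\|\va\|^2\z\z^\top
\qquad\text{and}\qquad
-\E-s^2\|\vb\|^2\z\z^\top .
\]
At an SOSP, the coefficient of $s^2$ in $\Loss$ is nonnegative. Since $\|\z\p^\top+\p\z^\top\|_F^2=2\|\p\|^2$ and $\z^\top\E\z=\lambda$, this says that
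\begin{equation}\label{eq:q}
\|\X\va-\Y\vb\|^2-\lambda\|\va\|^2+\lambda\|\vb\|^2\ge0
\qquad\text{for all }\va,\vb\in\RR^k .
\end{equation}

\medskip
\noindent\textbf{Choice of direction.}
The homogeneous linear system
\begin{equation}\label{eq:system}
\lambda\w=\X\va-\Y\Y^\top\w,\qquad \U_1^{*\top}(\w+c\z)=0
\end{equation}
has $d+k$ equations in the $d+k+1$ unknowns $(\w,\va,c)\in\RR^d\times\RR^k\times\RR$. Fix a nonzero solution, and set $\vb=\Y^\top\w$ and $\vv=\w+c\z$. The first equation reads $\lambda\w=\X\va-\Y\vb$. Multiplying it by $\E$ and by $\w^\top$ gives
\begin{equation}\label{eq:w}
\E\w=0,\qquad \w^\top\X\va=\lambda\|\w\|^2+\|\vb\|^2 .
\end{equation}
The second equation gives $\vv^\top(\R_1^*-\R_2^*)\vv=-\|\U_2^{*\top}\vv\|^2\le0$. We now evaluate \eqref{eq:diff} at $\vv$ and complete the square using \eqref{eq:w}:
\begin{align}
0&\ge\|\X^\top\w\|^2-\|\vb\|^2+2\lambda c^2\notag\\
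&=\|\X^\top\w-\va\|^2+\lambda\|\w\|^2+2\lambda c^2
+\big(\lambda\|\w\|^2-\|\va\|^2+\|\vb\|^2\big).\label{eq:squares}
\end{align}
The term in parentheses is the left side of \eqref{eq:q} divided by $\lambda$. So all four terms are nonnegative, and each must vanish. Then $\w=0$, $c=0$ and $\va=\X^\top\w=0$, although the solution was chosen nonzero. This contradiction shows that $\E=0$, that is, $\Loss(\hat\A,\hat\U)=0$. \qed

\end{document}
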